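# From Finitely Many Types to Individual Payoffs: Dry Friction and Persistent Fluctuations among Conformists, Nonconformists, and Imitators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-strategy populations of best responders and highest-earner imitators, fluctuations vanish with population size when a finite, generic list of payoff types is held fixed. We ask what happens when every agent has her own payoff matrix. All payoff entries are independent draws from one continuous law, a fraction $\zeta\in(0,1)$ of the agents imitate, and initial strategies are independent. We show that the proportion of $\mathtt A$-players has a deterministic limit, for all interior initial proportions, if and only if the payoff law satisfies a tail-independence condition. The limit is then an explicit dry-friction equation that does not depend on the law. Every proportion within $\zeta/2$ of one half is at rest, and elsewhere the velocity is a harmonic mean. For Gaussian payoffs and a start inside this band, the proportion stays forever within order $1/\sqrt{\log N}$ of its initial value, where $N$ is the population size. Perpetual fluctuations of this order occur with probability bounded away from zero. For uniform payoffs, and for all regularly varying upper tails, fluctuations need not vanish: with probability bounded away from zero, every invariant measure has macroscopic variance.

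## 1. Introduction

People who face a repeated choice between two options may compute what suits them, or copy whoever is doing best. The first group includes *conformists*, who gain from the common option, and *nonconformists*, who gain from the rare one. The second group consists of *imitators*. A finite population containing all three can fluctuate forever [11].

Aghaeeyan and Ramazi [2] proved that, under nondegeneracy assumptions, these fluctuations disappear as the population grows. Their mean dynamics are a differential inclusion in which the proportion of $\mathtt A$-players has finitely many equilibrium values. Some of these values lie where the maximum utilities of the two strategies cross. The same authors treated populations of imitators with polynomial utilities in [3]. Both papers use stochastic approximation [13] and keep the list of payoff types fixed. In [2], each imitator also shares her matrix with a type of best responders. Matrices unique to each agent are allowed in [8], for a fixed finite population of imitators.

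But what if each added agent brings a new matrix? The best responders then average out, whereas the imitators all follow a single individual. The number of crossings of the maximum utilities may diverge, and one revision by the highest earner may move a crossing. To our knowledge, this limit has not been studied.

We analyze it for matrices with independent, identically distributed, continuous entries, and make three contributions.

1. We characterize the payoff laws that have deterministic mean dynamics and derive those dynamics (Theorem 1). They are the same for all such laws and have a whole interval of resting proportions.
2. For Gaussian payoffs and a start inside that interval, we determine the order of the fluctuations over infinite time (Theorem 2).
3. For regularly varying upper tails, including the uniform law, we show that macroscopic perpetual fluctuations have non-vanishing probability (Theorem 3).

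Several ingredients have precedents. Pinning and harmonic-mean velocities are familiar from gradient flows in prescribed wiggly energies [1, 12]. Here the oscillating force depends on who currently plays what, so it is coupled to the motion. Tail independence goes back to Sibuya [14], the Poisson description of Gaussian extremes across directions to [7, 9], and the count of undominated points to [4]. Macroscopic opinion swings caused by exogenous influencers appear in [5, 6]. In our model the influential agent is selected by the payoffs and obeys the same rule as every other imitator.

**Notations.** Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. Unless stated otherwise, probabilities cover both the population and the activations. We write $\varepsilon_N=N^{-1/3}$ and $h_N=N^{-1/4}$. A point of $\mathbb R^2$ *dominates* another if both of its coordinates are larger.

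## 2. Problem Formulation

Fix $\zeta,x_0\in(0,1)$ and a continuous distribution function $G$. For each of $N$ agents, draw the following independently:

- a role, which is imitator with probability $\zeta$ and best responder otherwise;
- four payoffs $a,b,c,d$, each with law $G$;
- an initial strategy, which is $\mathtt A$ with probability $x_0$ and $\mathtt B$ otherwise.

The agent's *$\mathtt A$-row* is $(a,b)$ and her *$\mathtt B$-row* is $(c,d)$. Each is the *companion* of the other. A row is *in use* when its owner plays the corresponding strategy. When a proportion $x$ of the population plays $\mathtt A$, a row $z=(z_1,z_2)$ yields the utility
$$u_z(x)=xz_1+(1-x)z_2 .$$
We identify a row with this line. Almost surely no two rows tie at a point $k/N$, and we assume this throughout.

The update rules are those of [2]. At each time in $\frac1N\mathbb Z_{>0}$, an agent is activated, uniformly and independently of the past. A best responder chooses whichever of her rows has the larger current utility. An imitator chooses the strategy of the highest row in use. Let $X(t)$ be the proportion of $\mathtt A$-players. Let $\sigma(t)$ be $1$ if the highest earner plays $\mathtt A$ and $0$ otherwise. Both are constant between activations.

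A best responder belongs to one of four equally likely classes. She is *$\mathtt A$-dominant* or *$\mathtt B$-dominant* if the corresponding row dominates its companion. Otherwise she has the threshold
$$\tau=\frac{d-b}{a-c+d-b}\in(0,1).$$
She is then a *conformist* if she prefers $\mathtt A$ above $\tau$, and a *nonconformist* if she prefers $\mathtt A$ below $\tau$.

At every $x$, a best responder prefers $\mathtt A$ with probability $1/2$. If all imitators played $\mathtt B$, or all played $\mathtt A$, the proportion would therefore settle near
$$x_-=\frac{1-\zeta}{2}\qquad\text{or}\qquad x_+=\frac{1+\zeta}{2},$$
respectively. We call $[x_-,x_+]$ the *band*.

**Example 1.** Half of a large community imitates, and 30% initially play $\mathtt A$. The payoff law treats the two strategies symmetrically. Does the proportion tend to one half? Does it matter whether the payoffs are Gaussian or uniform?

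## 3. Background

Let $\nu=G\otimes G$ be the law of a row. The *rank* of a row $z$ at $x\in[0,1]$ is
$$r_x(z)=\nu\{z':u_{z'}(x)>u_z(x)\}.$$
Under $\nu$ it is uniform on $[0,1]$. Small ranks correspond to high utilities.

**Definition 1.** The law $G$ is *tail independent* if, for all distinct $x,y\in(0,1)$,
$$\nu\{r_x\le\epsilon,\ r_y\le\epsilon\}=o(\epsilon)\qquad\text{as }\epsilon\downarrow0 .$$

In words, a row that is outstanding at one proportion is unlikely to be equally outstanding at another.

**Lemma 1.** Let $G$ be tail independent, let $x\ne y$ lie in $(0,1)$, and fix $K>0$.

1. As $\epsilon\downarrow0$, $\displaystyle\int_{\{r_x\le\epsilon\}}\big(1-G(z_1)G(z_2)\big)\,d\nu=o(\epsilon)$.
2. W.h.p., every row with $r_x\le K/N$ dominates its companion, and neither it nor its companion has $r_y\le K/N$.

**Lemma 2.** If $-\log(1-G(u))\sim cu^p$ as $u\to\infty$, with $c>0$ and $p>1$, then $G$ is tail independent. In particular, Gaussian laws are tail independent.

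We use Le Cam's Poisson approximation [10] in the following form. Suppose independent trials each produce at most one point, with probabilities $p_i$. Then the resulting point process is within $\sum p_i^2$, in total variation, of the Poisson process with the same mean measure.

## 4. The link to the continuous-time dynamics

Let $\zeta_N$ be the proportion of imitators. Let $F_N(x)$ be the proportion of agents who are best responders and prefer $\mathtt A$ at $x$. Call a population *regular* if each of the following is within $N^{-2/5}$ of its expectation:

- $\zeta_N$, and $F_N(x)$ for every $x$;
- for every interval, the proportions of conformists and of nonconformists with threshold in that interval.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the population is regular w.h.p. In a regular population, the expected increment of $X$ per unit time is
$$F_N(X)+\zeta_N\sigma-X=x_-+\zeta\sigma-X+O(N^{-2/5}). \tag{1}$$

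For $\mathtt s\in\{\mathtt A,\mathtt B\}$, define the weight
$$w_{\mathtt s}(t)=\frac1N\Big(\#\{\text{imitators playing }\mathtt s\}+4\,\#\{\mathtt s\text{-dominant best responders playing }\mathtt s\}\Big).$$

**Lemma 3.** Let $G$ be any continuous law.

1. For any sequence of stopping times $\theta$, w.h.p. either $\theta=\infty$ or
$$\Big|X(t)-X(s)-\int_s^t(x_-+\zeta\sigma-X)\Big|\le\varepsilon_N\quad\text{for all }\theta\le s\le t\le\theta+2\log N. \tag{2}$$
2. In probability, uniformly on bounded time intervals,
$$w_{\mathtt A}(t)=X(t)+x_-(1-e^{-t})+o(1),\qquad w_{\mathtt B}(t)=1-X(t)+x_-(1-e^{-t})+o(1).$$

The relative weight of $\mathtt A$ is thus asymptotically $q(t,X(t))$, where
$$q(t,x)=\frac{x+x_-(1-e^{-t})}{1+2x_-(1-e^{-t})}.$$

**Definition 2.** The *friction dynamics* are given by $x(0)=x_0$ and
$$\dot x=\begin{cases}0,& x\in[x_-,x_+],\\[4pt] \left(\dfrac{q(t,x)}{x_+-x}+\dfrac{1-q(t,x)}{x_--x}\right)^{-1},&\text{otherwise.}\end{cases} \tag{3}$$

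The right-hand side is Lipschitz in $x$, so the solution is unique. From outside the band, it approaches the nearer endpoint without reaching it.

The form of (3) has a simple interpretation. The population alternates between the velocities $x_+-x$ and $x_--x$, and $q$ is the fraction of *distance* covered at the first one. Outside the band both have the same sign, and travel times add. Inside the band they have opposite signs, and the first adverse stretch stops the motion.

## 5. Main results

**Theorem 1.** Let $G$ be continuous and $\zeta\in(0,1)$. The following are equivalent.

1. $G$ is tail independent.
2. For every $x_0\in(0,1)$ and $t>0$, $X(t)$ converges in probability to a constant.
3. For every $x_0\in(0,1)$ and $T>0$, $\sup_{t\le T}|X(t)-x(t)|\to0$ in probability, where $x(\cdot)$ solves (3).

Replacing $\sigma$ in (1) by $q$ would give an equation whose solutions all tend to $1/2$. Theorem 1 shows that this averaging fails. Inside the band, the imitators cancel the net switching of the best responders, and the initial proportion is preserved.

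We now turn to infinite time. Given the roles and payoffs, the strategy profile is a finite Markov chain, so it eventually enters a recurrent class. Let $D_N$ be the standard deviation of $X$ under the invariant measure of that class. Equivalently, $D_N$ is the long-run empirical standard deviation of the trajectory.

**Theorem 2.** Let $G$ be Gaussian and $x_0\in(x_-,x_+)$.

1. The sequence $\sqrt{\log N}\,\sup_{t\ge0}|X(t)-x_0|$ is tight.
2. For every $L>0$, $\ \liminf_N\mathbb P\big[D_N\ge L/\sqrt{\log N}\big]>0$.

Say that $G$ has a *regularly varying upper tail* in either of two cases:

- $1-G(u)$ is regularly varying at infinity with negative index;
- $G$ has a finite upper endpoint $\omega$, and $1-G(\omega-u)$ is regularly varying at $0$ with positive index.

Uniform, beta, Pareto and Cauchy laws are examples.

**Theorem 3.** Let $G$ be continuous with a regularly varying upper tail, and let $\zeta\in(0,1)$. There is $\delta>0$ such that, for all large $N$, the following holds with probability at least $\delta$ over the roles and payoffs: under every invariant measure, $X$ has standard deviation at least $\zeta^3/500$.

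On this event, from every initial profile, $\limsup_t X(t)-\liminf_t X(t)\ge\zeta^3/250$ almost surely.

**Remark 1.** Theorem 3 does not contradict [2]. Its proof uses a top-earning imitator whose best row drops out of use whenever she switches. In [2], best responders with the same matrix would keep that row in use.

**Revisiting Example 1.** The band is $[0.25,0.75]$. With Gaussian payoffs, a large community w.h.p. stays near 30% forever. With uniform payoffs, a non-vanishing share of communities fluctuates macroscopically forever.

## 6. Supporting Results

Call a row *permanent* if it belongs to a best responder, dominates its companion, and is in use at time $0$. A permanent row is in use at all times. Call a row a *candidate* if no permanent row dominates it. At any time and at any $x$, the highest row in use is a candidate. So is the highest of all $2N$ rows.

**Lemma 4.** The expected number of candidates is $O(\log N)$. Hence, w.h.p., candidates cross one another at no more than $\log^4N$ points.

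For motion outside the band, fix $x_0<\bar x<x_-$ and put $T^*=1/(x_--\bar x)$. Let $T_x$ be the first time at which $X\ge x$. By (2), w.h.p.,
$$T_{\bar x}\le T^*,\qquad T_x-T_y\le T^*(x-y+2\varepsilon_N)\quad\text{for all }x_0\le y\le x\le\bar x. \tag{4}$$
Consider the rows in use at time $T_x$. Let $\sigma_x$ be $1$ if the highest of them at $x$ is an $\mathtt A$-row, and $0$ otherwise. Put $\xi_x=\sigma_x-q(T_x,x)$ if $T_x\le T^*$, and $\xi_x=0$ otherwise.

**Lemma 5.** If $G$ is tail independent and $x_0<v<x\le\bar x$, then $\mathbb E[\xi_v\xi_x]\to0$.

Two local configurations govern the long-run behavior.

**Definition 3.** A *trap* consists of points $l<c_1\le c_2<r$ in the band with
$$c_1-l=r-c_2=:h\ge h_N,\qquad c_2-c_1\le h/100,$$
and with the following property. At every profile in which all permanent rows are in use, $\sigma=1$ if $X\in[l,c_1)$, and $\sigma=0$ if $X\in(c_2,r]$.

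**Lemma 6.** Let $G$ be Gaussian. Select a trap, when one exists, as a function of the initial data. Let $\theta$ be the first time at which $X$ is within $1/N$ of $[c_1,c_2]$. The probability that $\theta<\infty$ and $X$ ever leaves $[l,r]$ after $\theta$ tends to zero.

**Definition 4.** A *relay* on an interval $I$ consists of three rows with distinct owners, together with points $c_1<c_2$ of $I$. The rows are the $\mathtt A$-row $P$ of a best responder, the $\mathtt B$-row $Q$ of a best responder, and the $\mathtt A$-row $R$ of an imitator. They must satisfy the following.

- On $I$, both $P$ and $Q$ lie above every row other than $P$, $Q$ and $R$.
- $u_P(x)>u_Q(x)$ exactly when $x<c_1$.
- $u_R(x)>u_Q(x)$ exactly when $x<c_2$.

Suppose $P$ and $Q$ are in use. The imitators then push the population toward $c_2$ while $R$ is in use, and toward $c_1$ otherwise. At either point $\sigma$ keeps alternating, so the owner of $R$ eventually switches. The next lemma quantifies the resulting fluctuation.

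**Lemma 7.** For every $\gamma>0$ there are $\eta>0$ and $N_0$ with the following property. Suppose a regular population of size $N\ge N_0$ has a relay on $I$ with
$$[c_1,c_2]\subset[x_-+\gamma,\,x_+-\gamma],\qquad c_2-c_1\ge h_N.$$
If $\mu$ is invariant and $\mu(X\notin I)\le\eta$, then the standard deviation of $X$ under $\mu$ is at least $\gamma^2(c_2-c_1)/7$.

## 7. Concluding Remarks

With individual payoff matrices, the upper tail of the payoff law decides whether a large mixed population behaves deterministically. When it does, highest-earner imitation acts as dry friction, and the width of the resting band equals the share of imitators. Affine utilities and uniform activation can also sustain large perpetual fluctuations.

Our results concern independent, identically distributed entries, so neither strategy has a systematic advantage. Laws that favor one strategy are not covered. Over infinite time, we have treated only Gaussian payoffs with a start inside the band, and regularly varying tails. Identifying all the laws for which long-run fluctuations vanish remains open.

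## Appendix

### Proof of Lemma 1

If $x<y'<1$, a line that is above $z$ at $y'$ is above $z$ at $x$ or at $1$. Hence $r_{y'}\le r_x+r_1$.

Fix $\delta\in(0,1)$ and $m$ with $G(m)=1-\delta$. If $z_2\le m$, then
$$r_x(z)\ge\nu\{z':z'_1>z_1,\ z'_2>m\}=\delta\,r_1(z).$$
So $r_x(z)\le\epsilon$ and $z_2\le m$ together imply $r_{y'}(z)\le(1+1/\delta)\epsilon$. Tail independence now gives $\nu\{r_x\le\epsilon,\ z_2\le m\}=o(\epsilon)$. The same holds for $z_1$, by symmetry. When both coordinates exceed $m$, the integrand in Item 1 is at most $2\delta$. Since $\delta$ is arbitrary, Item 1 follows.

For Item 2, take a union bound over the $2N$ rows. Consider the event that a given row has $r_x\le K/N$ and one of the three conclusions fails.

- Failure of domination has probability $o(1/N)$, by Item 1.
- The event that the row also has $r_y\le K/N$ has probability $o(1/N)$, by Definition 1.
- The event that its companion has $r_y\le K/N$ has probability $K^2/N^2$. $\square$

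### Proof of Lemma 2

Let $n(x)$ be the $\ell^{p/(p-1)}$ norm of $(x,1-x)$. Then
$$-\log\nu\{u_z(x)>t\}\sim c\,(t/n(x))^p .$$
For the upper bound on the probability, use $u_z(x)\le n(x)\|z^+\|_p$ and the integrability of $\exp(c'\|z^+\|_p^p)$ for $c'<c$. For the lower bound, require each coordinate to exceed the corresponding coordinate of the optimizer in Hölder's inequality.

Put $t_\epsilon=(c^{-1}\log(1/\epsilon))^{1/p}$. If $r_x,r_y\le\epsilon$, then by linearity
$$u_z\big(\tfrac{x+y}2\big)\ge(1-o(1))\,\tfrac12\big(n(x)+n(y)\big)\,t_\epsilon .$$
Strict convexity of the norm gives $\frac12(n(x)+n(y))>n(\frac{x+y}2)$. The event therefore has probability $O(\epsilon^{1+\kappa})$ for some $\kappa>0$. $\square$

### Proof of Lemma 3

Condition on a regular population and on the past up to $\theta$. Subtracting the drift (1) from $X$ leaves a martingale with increments at most $2/N$. By the maximal Azuma inequality, its displacement over $2N\log N$ steps exceeds $N^{-2/5}$ with probability at most $2\exp(-N^{1/5}/(16\log N))$. Otherwise the error in (2) is $O(N^{-2/5}\log N)$, which is below $\varepsilon_N$ for large $N$.

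Let $b(t)$ be the proportion of agents who are best responders and play $\mathtt A$. Its drift is $F_N(X)-b$. The same martingale estimate and Gronwall's inequality give
$$b(t)=x_-+x_-(2x_0-1)e^{-t}+o(1).$$
Likewise, four times the proportion of $\mathtt A$-dominant best responders playing $\mathtt A$ is $2x_-(1-(1-x_0)e^{-t})+o(1)$. Adding $X-b$ to this gives the formula for $w_{\mathtt A}$. The formula for $w_{\mathtt B}$ is symmetric. $\square$

### Proof of Lemma 4

Apply $G$ to all payoffs, which makes them uniform on $[0,1]$. A given agent has a permanent row dominating $(1-u,1-v)$ with probability
$$(1-\zeta)(u-u^2/2)(v-v^2/2)\ge(1-\zeta)uv/4 .$$
The expected number of candidates is therefore at most
$$2N\int_0^1\!\!\int_0^1e^{-(N-1)(1-\zeta)uv/4}\,du\,dv=O(\log N).$$
By Markov's inequality there are w.h.p. at most $\log^2N$ candidates. Any two cross at most once. $\square$

### Proof of Lemma 5

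Fix $K\ge1$ and $y\in(v,x)$. We hide the rows that matter at $x$ and show that this does not affect the motion up to $y$.

*Step 1: censoring.* Treat the imitators as a fifth class. Call imitators and dominant best responders *blind*: given her class, such an agent responds in a way that does not depend on her own matrix. Call an agent *exceptional* if she is blind and has a row with $r_x\le K/N$. Given the class, this has probability at most $8K/N$. By Lemma 1, w.h.p. every row with $r_x\le K/N$ belongs to an exceptional agent.

Form the *censored population* by giving each exceptional agent a fresh matrix. It is drawn independently, from the law of a non-exceptional agent of her class. Run this population with the same initial strategies and activations. Let $\mathcal H$ be the $\sigma$-field generated by the classes, the censored matrices, the initial strategies and all activations.

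Given her class, an agent's censored matrix has the same law whether or not she is exceptional. Consequently, conditionally on $\mathcal H$, the agents are exceptional independently. The probability of being exceptional, and the law of the true matrix in that case, depend only on the class.

*Step 2: the two processes agree up to $T_y$.* We claim that, w.h.p., every true or fresh row of an exceptional agent lies below some permanent row of a non-exceptional agent throughout $[0,y]$.

First consider the true rows with $r_x\le K/N$. By Item 1 of Lemma 1, a permanent row $z^*$ with $r_y(z^*)\le L/N$ exists with probability $1-e^{-(1-\zeta)L}+o(1)$. By Item 2, w.h.p. its owner is not exceptional, and $z^*$ is above all the rows in question at $y$ and below them at $x$. Being affine, it is above them on $[0,y]$. Now let $L\to\infty$.

The remaining rows are companions of those rows, or fresh rows. Choose $m$ with $G(m)=1-\delta$. The expected number of these rows with a coordinate above $m$ is $O(K\delta)$. W.h.p., order $N$ permanent rows have both coordinates above $m$, while the number of exceptional agents is tight. Letting $\delta\to0$ proves the claim.

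On the event of the claim, the highest earner is non-exceptional in both populations as long as $X\le y$. Since exceptional agents are blind, induction on the activations shows that the two strategy profiles coincide up to $T_y$. In particular, $\xi_v$ equals w.h.p. its censored version $\tilde\xi_v$, which is $\mathcal H$-measurable and bounded by $1$.

*Step 3: the highest row at $x$.* Let $\tilde T$ be the censored version of $T_y$. We work on the event $\tilde T\le T^*$, which is $\mathcal H$-measurable and holds w.h.p. For each blind agent, take the true row corresponding to her censored strategy at time $\tilde T$. Record the point $Nr_x$ if it lies in $[0,K]$, and label it with that strategy.

Given $\mathcal H$, the agents contribute independently. By Step 1 and Lemma 1, their mean measures on $[0,K]$ are as follows, up to $o(1/N)$ in total variation:

- $dr/N$ for an imitator;
- $4\,dr/N$ for a dominant best responder playing her dominant strategy;
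- zero for a dominant best responder playing the other strategy.

The factor $4$ arises because, given the class, the dominating row has density $4G(z_1)G(z_2)$ with respect to $\nu$.

The labelled points are therefore within $o(1)$, in total variation, of two independent Poisson processes on $[0,K]$. Their rates are the censored weights $\tilde w_{\mathtt A}(\tilde T)$ and $\tilde w_{\mathtt B}(\tilde T)$. By Step 2 and Lemma 3, w.h.p. these rates have sum at least $1-o(1)$, and the share of $\mathtt A$ is $q(\tilde T,y)+o(1)$.

Let $\sigma^*$ be $1$ if there is a point and the smallest one has label $\mathtt A$, and $0$ otherwise. The probability that there is no point is at most $e^{-K}+o(1)$, and
$$\mathbb E\,\big|\,\mathbb E[\sigma^*\mid\mathcal H]-q(\tilde T,y)\big|\le e^{-K}+o(1).$$

Outside an event of probability $o(1)$, we have $\sigma_x=\sigma^*$ unless there is no point or an exceptional agent is activated in $(T_y,T_x]$. By (4), that time interval is w.h.p. contained in $(\tilde T,\ \tilde T+T^*(x-y+2\varepsilon_N)]$. The set of agents activated in the latter interval is $\mathcal H$-measurable. It contains an exceptional agent with probability at most $8KT^*(x-y)+o(1)$.

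Finally, $q$ is Lipschitz, so w.h.p. $|q(T_x,x)-q(\tilde T,y)|=O(x-y)+o(1)$. Multiplying by $\tilde\xi_v$ and conditioning on $\mathcal H$, we obtain
$$\limsup_N|\mathbb E[\xi_v\xi_x]|\le C\big(e^{-K}+K(x-y)\big),$$
where $C$ does not depend on $K$ or $y$. Let $y\uparrow x$ and then $K\to\infty$. $\square$

### Proof of Lemma 6

The vector $(a-c,\,d-b)$ is an isotropic Gaussian. A best responder is therefore a conformist with threshold in an interval $J\subset[0,1]$ with probability
$$\frac1{2\pi}\int_J\frac{d\tau}{\tau^2+(1-\tau)^2}\le\frac{|J|}{\pi}.$$
The same holds for nonconformists.

Let $\theta'=\theta+2\log N$. W.h.p., the population is regular, (2) holds on $[\theta,\theta']$, and every agent is activated in that interval. We show that on this event $X$ never leaves $[l,r]$ after $\theta$.

On both sides of the trap, the integrand in (2) points toward $[c_1,c_2]$. So $X$ stays within $2\varepsilon_N$ of $[c_1,c_2]$ until $\theta'$. By then, every best responder without a threshold in $[l,r]$ has adopted the strategy she prefers on $[l,r]$. She keeps it until $X$ exits.

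Suppose the first exit is through $r$. Consider the last earlier time at which $X\le c_2+3\varepsilon_N$. This time is at least $\theta'$. From then until the exit, $X\in(c_2,r]$ and $\sigma=0$, so no imitator switches to $\mathtt A$. The only agents who can do so are conformists with threshold in $[l,r]$ and nonconformists with threshold in $[c_2,r]$. Each contributes at most $1/N$ to the net rise. Hence
$$h-3\varepsilon_N\le\frac{2.01h+h}{\pi}+2N^{-2/5}\le0.96\,h+\varepsilon_N .$$
This is impossible for large $N$, because $h\ge h_N\gg\varepsilon_N$. An exit through $l$ is excluded symmetrically. $\square$

### Proof of Lemma 7

In this proof, expectations are under $\mu$. The symbol $o(1)$ denotes an error that tends to zero, uniformly over the populations considered, as $\eta\to0$ and $N\to\infty$. Write $\Delta=c_2-c_1$, $m=\mathbb EX$, and $D$ for the standard deviation of $X$. Let $\rho$ be the indicator that $R$ is in use.

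Let $\mathcal L\phi$ be the sum, over all agents, of the change in $\phi$ caused by that agent's revision. Invariance means that $\mathbb E\mathcal L\phi=0$ for every function $\phi$ of the profile.

Taking for $\phi$ the indicator that a given agent plays $\mathtt A$, we see that she plays $\mathtt A$ with the same probability with which she would choose it. Thus $\mathbb E\rho=\mathbb E\sigma$. Moreover, each of $P$ and $Q$ is out of use with probability at most $\eta$. Outside an event of measure at most $3\eta$, we therefore have
$$\sigma=\begin{cases}1,&X<c_1,\\ \rho,&c_1<X<c_2,\\ 0,&X>c_2.\end{cases} \tag{5}$$
Relations (1) and (5) keep their form under $(X,\sigma,\rho)\mapsto(1-X,1-\sigma,1-\rho)$, with $(c_1,c_2)$ replaced by $(1-c_2,1-c_1)$. So we may assume $m\le(c_1+c_2)/2$. We may also assume $D\le\gamma/4$, since otherwise the conclusion holds. Note that $\gamma<1/2$.

We first show that
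$$\mathbb E\rho\ge\gamma/2-o(1). \tag{6}$$
If $m\le c_1-\gamma/2$, Chebyshev's inequality and (5) give $\mathbb E\sigma\ge3/4-o(1)$. Otherwise $m\ge x_-+\gamma/2$, and the choice $\phi=X$ gives $\zeta\,\mathbb E\sigma=m-x_-+o(1)$. Both cases yield (6).

Now define $f$ by $f(m)=0$ and the following derivative: $f'=1$ up to $c_2-\Delta/4$, $f'=0$ from $c_2$ on, and $f'$ is affine in between. Since $\Delta\ge h_N$, Taylor's formula and (1) give
$$\mathcal L\big(\rho f(X)\big)=\rho f'(X)\,(x_-+\zeta\sigma-X)+(\sigma-\rho)f(X)+O(N^{-2/5}).$$
Whenever (5) holds and $\rho f'(X)>0$, we have $\sigma=1$ and $x_-+\zeta\sigma-X=x_+-X\ge\gamma$. Also $|f(X)|\le|X-m|$. Taking expectations,
$$\gamma\,\mu\big(\rho=1,\ X\le c_2-\Delta/4\big)\le D+o(1).$$
By Markov's inequality, $\mu(X>c_2-\Delta/4)\le4D/\Delta$. Together with (6) and $\Delta\le1$, this gives
$$\gamma\,(\gamma/2-4D/\Delta)\le D/\Delta+o(1).$$
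Hence $D/\Delta\ge\gamma^2/6-o(1)$, which proves the lemma. $\square$

### Proof of Theorem 1

Item 3 clearly implies Item 2.

*Item 2 implies Item 1.* Suppose tail independence fails at $x<y$. Then there are $c>0$ and $\epsilon_n\to0$ with $\nu\{r_x\le\epsilon_n,\ r_y\le\epsilon_n\}\ge c\,\epsilon_n$. Take $N=\lceil1/\epsilon_n\rceil$ and $x_0\in(x,y)$.

With probability at least $2c(1-2\epsilon_n)^{2N}$, which is bounded below, one row has both ranks at most $\epsilon_n$ and all other rows have both ranks above $\epsilon_n$. That row is then the highest of all rows throughout $[x,y]$.

With conditional probability $x_-x_0$, it is the $\mathtt A$-row of a best responder who starts with $\mathtt A$. She keeps playing $\mathtt A$, and $\sigma=1$, as long as $X\in[x,y]$. For small fixed $t$, (2) then gives
$$X(t)=x_++(x_0-x_+)e^{-t}+o(1).$$
With conditional probability $x_-(1-x_0)$, the analogous event for $\mathtt B$ gives the same formula with $x_-$ in place of $x_+$. The two values differ by $\zeta(1-e^{-t})$, so Item 2 fails.

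*Item 1 implies Item 3, inside the band.* Let $x_0\in[x_-,x_+]$ and $0<\epsilon<1-x_0$. Choose $k$ independent uniform points $y_1,\dots,y_k$ in $[x_0+\epsilon/2,\,x_0+\epsilon]$. Let $z^j$ be the highest of all $2N$ rows at $y_j$. Its rank there exceeds $K/N$ with probability at most $e^{-2K}$.

By Lemma 1, applied for fixed $y_1,\dots,y_k$ and then integrated, w.h.p. the rows $z^j$ have distinct owners and dominate their companions. By Lemma 4, w.h.p. no crossing of candidates lies in any interval $[y_j,y_j+h_N]$. Then $z^j$ is the highest row on that whole interval.

Condition on the points $y_j$ and on the unordered pair of rows of each agent. The roles, the initial strategies, and the assignments of the two rows to $\mathtt A$ and $\mathtt B$ remain independent. So the probability that no $z^j$ is a permanent $\mathtt B$-row is at most $(1-x_-(1-x_0))^k+o(1)$.

If $z^j$ is a permanent $\mathtt B$-row, the integrand in (2) is negative whenever $X\in[y_j,y_j+h_N]$. Since $h_N\gg\varepsilon_N$, the process cannot cross this interval upward before time $T$. Letting $k\to\infty$ shows that w.h.p. $\sup_{t\le T}X(t)\le x_0+2\epsilon$. The lower bound is symmetric.

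*Item 1 implies Item 3, outside the band.* By symmetry, assume $x_0<x_-$. Fix $\bar x\in(x_0,x_-)$ and work on the events (2) and (4). Cut $[x_0,\bar x]$ at the points $y_j=x_0+jh_N$. Each cell is crossed in time $O(h_N)$. During $[T_{y_j},T_{y_{j+1}}]$, the process stays within $2\varepsilon_N$ of $[y_j,y_{j+1}]$.

Call a cell *bad* if this enlarged spatial interval contains a crossing of candidates, or if the owner of a candidate is activated during this time interval. The expected number of such activations up to $T^*$ is $O(\log N)$. By Lemma 4, w.h.p. there are $O(\log^4N)$ bad cells.

In any other cell, $\sigma(t)$ is constant and equals $\sigma_x$ for every $x$ in the cell. For $j\ge1$, (2) then gives
$$T_{y_{j+1}}-T_{y_j}=\int_{y_j}^{y_{j+1}}\frac{dx}{x_-+\zeta\sigma_x-x}+O(\varepsilon_N).$$
The bad cells and the end cells each contribute $O(h_N)$. Summing, for every $y\in(x_0,\bar x]$,
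$$T_y=\int_{x_0}^y\Big(\frac{\sigma_x}{x_+-x}+\frac{1-\sigma_x}{x_--x}\Big)dx+O\Big(\frac{\varepsilon_N}{h_N}+h_N\log^4N\Big).$$

By Lemma 5 and bounded convergence, $\mathbb E\big(\int_{x_0}^y g(x)\xi_x\,dx\big)^2\to0$ for every bounded measurable $g$. We may therefore replace $\sigma_x$ by $q(T_x,x)$. This gives
$$T_y=\int_{x_0}^yH(T_x,x)\,dx+o_{\mathbb P}(1),\qquad H(t,x)=\frac{q(t,x)}{x_+-x}+\frac{1-q(t,x)}{x_--x}.$$

The inverse $t(\cdot)$ of the solution of (3) satisfies the same equation without error. For $x\le\bar x$, the function $H$ is bounded and Lipschitz in $t$. Put
$$e(y)=\limsup_N\mathbb E\big[\,|T_y-t(y)|\,;\ T_{\bar x}\le T^*\big].$$
This function is bounded, and Fatou's lemma gives $e(y)\le C\int_{x_0}^ye$. By Gronwall's inequality, $e=0$. Hence $T_y\to t(y)$ in probability.

Before $T_{\bar x}$, (2) shows that $X$ is nondecreasing up to an error $\varepsilon_N$. Convergence of the hitting times therefore gives uniform convergence of $X$ on $[0,T]$ whenever $T<t(\bar x)$. Finally, $t(\bar x)\to\infty$ as $\bar x\uparrow x_-$. $\square$

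### Proof of Theorem 2

A common increasing affine change of the payoffs does not affect the dynamics. So we take $G$ standard, with density $\varphi$.

*The rows near $x_0$.* Let $e$ be the unit vector along $(x_0,1-x_0)$, and let $e^\perp$ be a unit normal to it. Write a row as $z=Ye+Ve^\perp$, where $Y$ and $V$ are independent standard Gaussians. Its utility is a positive multiple of $Y+\psi(x)V$, where the multiple does not depend on the row and
$$\psi(x)=\frac{e^\perp\cdot(x,1-x)}{e\cdot(x,1-x)}.$$
Here $\psi(x_0)=0$, and we orient $e^\perp$ so that $\psi'>0$.

Define $\lambda>0$ by $N\varphi(\lambda)=\lambda$, so that $\lambda\sim\sqrt{2\log N}$. Put $U=\lambda(Y-\lambda)$ and $s=\lambda\psi(x)$. The rows are ordered in the same way as the lines $s\mapsto U+Vs$. The $2N$ points $(U,V)$ have mean density
$$2e^{-u-u^2/(2\lambda^2)}\varphi(v).$$

A line that exceeds $-M$ somewhere on $[-L,L]$ belongs to the set $\mathcal W=\{u+L|v|>-M\}$. The limiting density $2e^{-u}\varphi(v)$ is integrable on $\mathcal W$. By dominated convergence and Le Cam's bound, the points in $\mathcal W$ converge in total variation to the restriction of a Poisson process $\Pi$ with this density.

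For bounded $(U,V)$, both coordinates of the row tend to $+\infty$. So w.h.p. the rows in $\mathcal W$ have distinct owners and dominate their companions. The convergence therefore extends to the following independent marks:

- permanent $\mathtt A$-row, with probability $x_-x_0$;
- permanent $\mathtt B$-row, with probability $x_-(1-x_0)$;
- $\mathtt A$-row of an imitator, with probability $\zeta/2$;
- any other row, with the remaining probability.

*Item 1.* The upper envelope of the lines of $\Pi$ is convex and has finitely many affine pieces on each bounded interval. The slopes in $\Pi$ are unbounded in both directions, so the envelope has infinitely many pieces on each half-line. Given the lines, the marks of these pieces are independent. Almost surely, then, each open half-line contains a vertex with a permanent $\mathtt A$-piece on its left and a permanent $\mathtt B$-piece on its right.

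Given $\delta>0$, choose $L,M,\kappa>0$ so that the following hold with probability at least $1-\delta$:

- the envelope exceeds $-M$ on $[-L,L]$;
- there is such a vertex in each of $(-L+\kappa,-\kappa)$ and $(\kappa,L-\kappa)$;
- the pieces adjacent to these two vertices are longer than $\kappa$.

With probability at least $1-\delta-o(1)$, the finite population has the same configuration. It then has two traps with $c_1=c_2$, one on each side of $x_0$. Their widths, and the distances of their centers from $x_0$, are of order $1/\lambda$.

W.h.p. $X(0)$ lies between the two centers. The process cannot pass a center without coming within $1/N$ of it. By Lemma 6, w.h.p. it then remains in that trap forever. Hence $\sup_t|X(t)-x_0|\le C_\delta/\lambda$ with probability at least $1-\delta-o(1)$.

*Item 2.* Fix $\ell>0$. With positive probability, exactly three lines of $\Pi$ exceed $-500\ell$ somewhere on $[-400\ell,400\ell]$, and they are arbitrarily small perturbations of
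$$P:\ -s-2\ell,\qquad Q:\ s,\qquad R:\ -s+2\ell .$$
We may also require that $P$ is a permanent $\mathtt A$-row, $Q$ is a permanent $\mathtt B$-row, and $R$ is the $\mathtt A$-row of an imitator.

With probability bounded away from zero, the finite population therefore has a relay on the interval corresponding to $|s|\le400\ell$. Its points $c_1<x_0<c_2$ correspond approximately to $s=-\ell$ and $s=\ell$. For large $N$,
$$c_2-c_1\ge\frac{\ell}{\lambda\psi'(x_0)} .$$
With $h=100(c_2-c_1)$, these points also form a trap that lies inside the interval of the relay.

W.h.p. $X(0)\in[c_1,c_2]$, so by Lemma 6 the process stays in this trap forever. Almost surely it visits every state of the recurrent class that it enters. That class is therefore contained in the trap.

Apply Lemma 7, with $\gamma$ equal to half the distance from $x_0$ to $\{x_-,x_+\}$. It gives
$$D_N\ge\frac{\gamma^2\ell}{7\lambda\psi'(x_0)} .$$
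Since $\ell$ is arbitrary, Item 2 follows. $\square$

### Proof of Theorem 3

Let $I=[x_-/2,\ 1-x_-/2]$, and let $d(x)$ be the distance from $x$ to the band. In a regular population, (1) gives
$$\mathcal L\big(d(X)^2/2\big)\le-d(X)^2+O(N^{-2/5}).$$
Hence $\mu(X\notin I)=O(N^{-2/5})$, uniformly over all invariant measures $\mu$.

By Lemma 7, it suffices to show that, with probability bounded away from zero, there is a relay on $I$ with $\gamma=\zeta/4$ and $c_2-c_1\ge\zeta/4$. The standard deviation is then at least $\zeta^3/448$.

Put $c_1^*=\frac12-\frac\zeta6$ and $c_2^*=\frac12+\frac\zeta6$, and consider the model rows
$$z^P=\Big(0,\frac{c_1^*}{1-c_1^*}\Big),\qquad z^Q=(1,0),\qquad z^R=\Big(0,\frac{c_2^*}{1-c_2^*}\Big).$$
The line $z^Q$ crosses $z^P$ from below at $c_1^*$, and crosses $z^R$ from below at $c_2^*$. All three lines are at least $x_-/4$ on $I$, and all coordinates lie in $[0,2)$.

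Choose small closed squares $\mathcal B_P,\mathcal B_Q,\mathcal B_R$ centered at these rows, with two properties. Any selection of one row from each square has its crossings within $\zeta/24$ of $c_1^*$ and $c_2^*$. All three selected lines exceed $x_-/8$ on $I$.

We now rescale the squares into the upper tail of $G$.

- *Infinite endpoint.* Define $a_N$ by $1-G(a_N)=1/N$. For $j\in\{P,Q,R\}$, put $\mathcal S_j=a_N\mathcal B_j$. Let $\mathcal S$ be the set of rows with a coordinate above $a_Nx_-/8$.
- *Finite endpoint $\omega$.* Define $a_N$ by $1-G(\omega-a_N)=N^{-1/2}$. Put $\mathcal S_j=(\omega-3a_N)(1,1)+a_N\mathcal B_j$. Let $\mathcal S$ be the set of rows with both coordinates above $\omega-6a_N/x_-$.

In both cases $\mathcal S_j\subset\mathcal S$, and the rescaling preserves crossings. Regular variation gives $\nu(\mathcal S_j)\ge c/N$ and $\nu(\mathcal S)\le C/N$ for some constants $c,C>0$.

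On $I$, a row outside $\mathcal S$ has utility at most $a_Nx_-/8$ in the first case, and at most $\omega-3a_N$ in the second. It therefore lies below every row in the sets $\mathcal S_j$.

Consider the event that $\mathcal S$ contains exactly three rows, with distinct owners:

- the $\mathtt A$-row of a best responder, in $\mathcal S_P$;
- the $\mathtt B$-row of a best responder, in $\mathcal S_Q$;
- the $\mathtt A$-row of an imitator, in $\mathcal S_R$.

Its probability is at least
$$N(N-1)(N-2)\,(1-\zeta)^2\zeta\,(c/N)^3\,(1-C/N)^{2N},$$
which is bounded away from zero. On this event, the three rows form the required relay. $\square$
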